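# The optimal order of Newton-like methods for complementarity problems in function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence order in Ulbrich's theory of semismooth Newton methods can be raised. We consider regular complementarity problems for $Z(y)=y+G(y)$, where $G$ is Lipschitz from $L^r$ to $L^p$, $r<p$, and has an $\alpha$-Hölder derivative. The set where complementarity is strict by less than $\varepsilon$ is assumed to have measure $O(\varepsilon^\gamma)$. Let $\beta=(1/r-1/p)/(1/\gamma+1/p)$. The semismooth Newton method for the min-reformulation has q-order $1+\min\{\alpha,\beta\}$, and q-order $1+\beta$ if $G$ is affine. We prove that these orders are optimal among all methods that access $G$ through evaluations and, once per iteration, through a Newton system with pointwise weights and one right-hand side. The methods may be randomized, have unlimited memory, and spend $O(\tau^k)$ evaluations in iteration $k$, for any $\tau$ below the order in question. For deterministic methods and $1/r+1/p=1$, the order $1+\beta$ is optimal already for strongly convex linear-quadratic control problems with an abstract control-to-state operator.

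**Key words.** semismooth Newton methods, order of convergence, lower bounds, complementarity problems, superposition operators

**AMS subject classifications.** 49M15, 65J15, 65Y20, 90C33, 47H30

## 1. Introduction

Ulbrich [12] extended semismoothness to superposition operators and obtained a superlinearly convergent Newton method in function space. His principal application is the nonlinear complementarity problem (NCP)

$$y\ge 0,\qquad Z(y)\ge 0,\qquad yZ(y)=0\quad\text{a.e. on }\Omega. \tag{1.1}$$

His convergence order depends on a gap between two norms $L^r$ and $L^p$, on a Hölder exponent $\alpha$, and on an exponent $\gamma$ that measures how close the solution is to being degenerate. With

$$\nu=\frac1r-\frac1p,\qquad \beta=\frac{\gamma\nu}{1+\gamma/p}, \tag{1.2}$$

the order is $1+\min\{\beta,\ \alpha\gamma\nu/(\alpha+\gamma\nu)\}$. He shows that the underlying remainder estimate is sharp for the Fischer–Burmeister function when $p\le 2r$, and suggests that it can be improved when $p>(1+\alpha)r$ [12, §5.2]. Sharpened bounds were later derived by Schiela [11].

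A sharp remainder estimate does not settle the order of convergence. The perturbation that is worst for one step need not occur along an orbit. Moreover, another NCP-function, another generalized differential, repeated smoothing steps, or the use of earlier iterates might give a faster method. In [12], a method counts as Newton-like when the essential cost of an iteration is one linear operator equation. We ask for the largest order that such a method can have.

The purpose of this paper is to answer this question in the black-box model of Definition 4.1. The optimal order is

$$1+\min\{\alpha,\beta\},\qquad\text{and}\qquad 1+\beta=\frac{1+\gamma/r}{1+\gamma/p}\quad\text{for affine problems}. \tag{1.3}$$

The semismooth Newton method attains these orders, and our contribution is the matching lower bound. If $\sigma$ is one of the orders (1.3), we construct a single random problem on which every method with $O(\tau^k)$ evaluations in iteration $k$, $\tau<\sigma$, almost surely satisfies

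$$\|y_k-\bar y\|_{L^1}\ge \exp(-C\sigma^k)\quad\text{for all }k\ge0. \tag{1.4}$$

This happens for starting points arbitrarily close to the solution $\bar y$ in $L^\infty$. For example, let $p=\infty$ and $\alpha=\gamma=1$. The order $4/3$ given by [12] for $r=2$ can be raised to $3/2$ and no further. For $r=1$, the order $3/2$ can be raised to $2$ and no further.

Maximal orders for smooth equations are a classical subject [13], and doubly logarithmic lower bounds for second-order methods were proved in [2]. There the derivative is disclosed in full, so an affine problem is known after one call. The lower bounds in [4, 5] concern matrix-vector products, and their hard problems are solved by one linear system. Those in [1] concern proximal oracles. Mesh-dependent behavior of one particular method, the primal-dual active set strategy [6], is analyzed in [10]. We use two ideas from this literature: chains that disclose one link per call [9, 2], and the conditioning of Gaussian matrices on adaptive products [3, 4]. Our chain has two kinds of links. Long linear stretches stop evaluations, and rare nonlinear links stop Newton systems.

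Section 2 states the assumptions. Section 3 proves the upper bound. It belongs to the line of [12, 11], and we claim no priority for its exponent. Section 4 contains the main theorem, and Section 5 treats control problems.

**Notations.** The set $\Omega$ is nonempty, bounded, and open in a Euclidean space, $\mu$ is Lebesgue measure, and $L^q=L^q(\Omega)$. We write $\langle u,v\rangle=\int_\Omega uv$, $x_+=\max\{x,0\}$, and $1/\infty=0$. For $a\in\mathbb R^n$ let $\|a\|_*=n^{-1/2}\|a\|_2$. Distances to subspaces refer to this norm. The orthogonal projection onto $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. The constant $C$ may change from line to line.

## 2. Assumptions

Fix $1\le r<p\le\infty$, $\gamma>0$, and $0<\alpha\le1$, and let $Z(y)=y+G(y)$.

**Assumption 2.1.**

(a) $G:L^r\to L^p$ is Lipschitz continuous.

(b) As a map from $L^p$ to $L^r$, $G$ has a locally $\alpha$-Hölder continuous Fréchet derivative.

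(c) $\bar y\in L^p$ solves (1.1), and $\mu\{0<\bar y+Z(\bar y)<\varepsilon\}=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.

(d) The operators $I+d\cdot G'(y)$ have uniformly bounded inverses on $L^r$ for all measurable $d:\Omega\to[0,1]$ and all $y$ near $\bar y$ in $L^p$.

By (a), $G'(y)$ extends to a bounded operator on $L^r$, so (d) makes sense. This is the setting of [12, Examples 5.5, 6.2, 6.6] with $\lambda=1$ and with regularity required for all weights. Note that (1.1) is equivalent to $y=(-G(y))_+$.

## 3. The order of the semismooth Newton method

For a Lipschitz function $\psi:\mathbb R^m\to\mathbb R$ with Clarke gradient $\partial\psi$, let

$$\rho(x,h)=\max_{z\in\partial\psi(x+h)}|\psi(x+h)-\psi(x)-z^Th|.$$

We will have pointwise bounds of the form

$$\rho(x(\omega),h)\le C\|h\|_1\min\{1,(\|h\|_1/\Delta(\omega))^a\},\qquad \mu\{\Delta<\varepsilon\}=O(\varepsilon^\gamma), \tag{3.1}$$

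with $a>0$ and a measurable $\Delta:\Omega\to(0,\infty]$.

**Lemma 3.1.** *Let $\Delta$ be as in (3.1). Uniformly for $\|v\|_{L^p}\le\delta$, as $\delta\to0$,*

$$\big\|\,|v|\min\{1,(|v|/\Delta)^a\}\big\|_{L^r}=\begin{cases}O(\delta^{1+\min\{a,\beta\}}),&a\ne\beta,\\ O(\delta^{1+\beta}|\log\delta|^{\beta/\gamma}),&a=\beta.\end{cases}$$

*Proof.* The left side does not decrease when $a$ is lowered, and $\beta<\nu p$. We may therefore assume $a\le\nu p$. Put $1/q=\nu-a/p$ and $\varepsilon=\delta^{1/(1+\gamma/p)}$. Hölder's inequality on $\{\Delta<\varepsilon\}$ and on its complement bounds the left side by

$$C\delta\varepsilon^{\gamma\nu}+\delta^{1+a}\|\Delta^{-a}\mathbf 1_{\{\Delta\ge\varepsilon\}}\|_{L^q}.$$

The first term is $C\delta^{1+\beta}$. We have $a-\gamma/q=(1+\gamma/p)(a-\beta)$. Decomposing into dyadic level sets of $\Delta$, we find that the last norm is $O(1)$ if $a<\beta$, is $O(|\log\varepsilon|^{1/q})$ if $a=\beta$, and is $O(\varepsilon^{\gamma/q-a})=O(\delta^{\beta-a})$ if $a>\beta$. In the middle case $1/q=\beta/\gamma$. □

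**Remark 3.2.** Theorem 5.2(b) of [12] concerns general operators $\psi(F(y))$. With $x=F(y)$, it assumes $\mu(\Omega_\varepsilon)=O(\varepsilon^\gamma)$, where $\Omega_\varepsilon$ is the set on which $\rho(x(\omega),h)>\varepsilon^{-\alpha}\|h\|_1^{1+\alpha}$ for some $\|h\|_1\le\varepsilon$. These sets increase with $\varepsilon$. Hence (3.1) holds a.e. with $a=\alpha$ and $\Delta(\omega)=\sup\{\varepsilon\le1:\omega\notin\Omega_\varepsilon\}$. Linearizing $F$ contributes only $O(\delta^{1+\alpha})$. So the order of semismoothness in that theorem can be replaced by $\min\{\alpha,\beta\}$, where $p$ is the exponent $q_0$ of [12], with a logarithmic factor if $\alpha=\beta$.

Now let $\phi(x)$ be $\min\{x_1,x_2\}$ or the Fischer–Burmeister function $\phi_{FB}(x)=\|x\|_2-x_1-x_2$. The following is [12, Algorithm 6.3] with the smoothing step that originates in [7].

**Algorithm 3.3.** Given $y_k\in L^p$:

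1. Choose a measurable selection $(d_1,d_2)$ of $\partial\phi(y_k,Z(y_k))$.
2. Solve $d_1s+d_2Z'(y_k)s=-\phi(y_k,Z(y_k))$.
3. Set $y_{k+1}=(-G(y_k+s))_+$.

For both functions, $d_1d_2\ge0$ and $|d_1+d_2|\ge2-\sqrt2$. After division by $d_1+d_2$, Step 2 takes the form

$$s+d\cdot G'(y)s=b,\qquad 0\le d\le1. \tag{3.2}$$

**Theorem 3.4.** *Under Assumption 2.1, Algorithm 3.3 with $\phi=\min$ converges locally in $L^p$ with q-order $1+\min\{\alpha,\beta\}$, and with q-order $1+\beta$ if $G$ is affine. The first assertion also holds for $\phi_{FB}$, with an additional factor $|\log\|y_k-\bar y\|_{L^p}|^{1/\gamma}$ if $\alpha=\beta=1$.*

*Proof.* Let $x=(\bar y,Z(\bar y))$. Put $\Delta=\|x\|_1$ where $x\neq0$, and $\Delta=\infty$ elsewhere. By homogeneity, $\rho(0,h)=0$. For $\phi=\min$ we have $\rho(x,h)=0$ when $\|h\|_1<\Delta$, so (3.1) holds for every $a$. The Hessian of $\phi_{FB}$ at $x\ne0$ has norm $1/\|x\|_2$, so in that case (3.1) holds with $a=1$.

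Let $e=y_k-\bar y$ and $h=(e,Z(y_k)-Z(\bar y))$. Then $\|h\|_{L^p}\le C\|e\|_{L^p}$. Parts (a) and (d) of Assumption 2.1 give

$$\begin{aligned}\|y_{k+1}-\bar y\|_{L^p}&\le C\|e+s\|_{L^r}\\&\le C\|\rho(x,h)\|_{L^r}+C\|G(y_k)-G(\bar y)-G'(y_k)e\|_{L^r}.\end{aligned}$$

The last term is $O(\|e\|_{L^p}^{1+\alpha})$ and vanishes for affine $G$. Apply Lemma 3.1 to the other term, choosing $a>\beta$ for $\phi=\min$. □

**Example 3.5** (The logarithm in the remainder is needed). Let $\beta=1$, that is, $1/r=2/p+1/\gamma$. As in [12, Example 5.10], take $\phi_{FB}$, $\Omega=(0,1)$, $\Delta=\omega^{1/\gamma}$, $Z(y)=y+\Delta$, and $\bar y=0$. Put $v=\varepsilon\omega^{-1/p}\mathbf 1_{(\omega_0,1)}$, where $\omega_0^{1/\gamma+1/p}=\varepsilon$. Then $0\le v\le\Delta$, and the remainder at $v$ has modulus

$$\Delta\Big(1-\frac{v+\Delta}{\sqrt{v^2+(v+\Delta)^2}}\Big)\ge\frac{v^2}{16\Delta}.$$

With $L=|\log\omega_0|$ and $\delta=\|v\|_{L^p}=\varepsilon L^{1/p}$, its $L^r$-norm is at least $\varepsilon^2L^{1/r}/16=\delta^2L^{1/\gamma}/16$. Here $L$ is comparable to $|\log\delta|$ as $\varepsilon\to0$.

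## 4. A lower bound for Newton-like methods

**Definition 4.1.** A *Newton-like method* receives a starting point and accesses $G$ by two kinds of calls.

- An *evaluation* returns one of $G(y)$, $G'(y)v$, $G'(y)^*v$, for arguments chosen by the method.
- A *Newton system* returns the exact solution $s$ of (3.2), for $y\in L^p$, $d$, and $b\in L^r$ chosen by the method.

Between the $k$th and the $(k+1)$st Newton system (before the first if $k=0$), the method makes at most $C_0\tau^k$ evaluations and announces an iterate $y_k\in L^r$. Here $C_0$ and $\tau\ge1$ are constants of the method. All choices are arbitrary Borel functions, with respect to $L^1$, of the starting point, the earlier answers, and an independent random seed. They are defined for all conceivable answers. A method that stops is continued by repeating its last iterate.

Algorithm 3.3, with a Borel selection rule, is such a method with $\tau=1$. The definition also permits smoothed NCP-functions, line searches, gradients of merit functions, and repeated smoothing steps. Every new right-hand side counts as a new Newton system.

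**Theorem 4.2.** *In each of the cases*

$$\text{(A)}\quad\sigma=1+\beta,\qquad\qquad\text{(H)}\quad\sigma=1+\alpha,$$

*there is a random operator $G$ with the following properties.*

(i) *Every realization satisfies Assumption 2.1, is Lipschitz on $L^r$ with constant $1/2$, and is affine in case (A). The solution $\bar y$ is unique and bounded, and $\mu\{\bar y+Z(\bar y)<\varepsilon\}\le2\varepsilon^\gamma$ for $0<\varepsilon\le1/2$.*

(ii) *There are points $y^{(i)}\to\bar y$ in $L^\infty$ such that, for every Newton-like method with $\tau<\sigma$, the following holds almost surely. For each $i$, the run started at $y^{(i)}$ satisfies (1.4) with a finite constant $C$ depending on the run.*

**Corollary 4.3.** *Let $\sigma=1+\min\{\alpha,\beta\}$ for the class of problems satisfying Assumption 2.1, and $\sigma=1+\beta$ for its affine subclass. Algorithm 3.3 with $\phi=\min$ has local q-order $\sigma$ on the class. No Newton-like method with $\tau<\sigma$ has a larger local r-order on the whole class.*

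*Proof.* Combine Theorem 3.4 with the case of Theorem 4.2 that has the same $\sigma$. By Fubini's theorem, for each method there is a fixed realization for which (ii) holds for almost every seed. □

**Remark 4.4.** Theorem 4.2 cannot hold for $\tau>\sigma$. By (i), the map $y\mapsto(-G(y))_+$ halves the $L^r$-error, so $\lceil\tau^k\rceil$ evaluations in iteration $k$ give r-order $\tau$.

### 4.1. Construction of the problem

The solution will carry a random signal through disjoint layers $\Omega_0,\Omega_1,\dots$. Most layers are *plain* and transmit the signal linearly. The others, called *gates*, apply a narrow bump function to it. The gates are the layers with indices

$$\ell_1=1,\qquad \ell_{j+1}=\ell_j+\lceil\sigma^j/j^3\rceil.$$

An evaluation can follow the signal for one layer. A Newton system can follow it through many plain layers, but loses it at the next gate, because the weight $d$ is chosen before the signal is known there.

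**The bump.** Let $\theta_0(x)=(1-|x|)_+$ in case (A), and $\theta_0(x)=(1-x^2)_+^3$ in case (H). With $N$ a standard normal variable, put

$$\theta(x)=H\theta_0(x/w),\qquad \Lambda(s)=(\mathbb E\,\theta(sN)^2)^{1/2},$$

where $H>0$ is determined by $\Lambda(1)=1$. As $w\to0$, we have $H=O(w^{-1/2})$ and $\Lambda(s)\to s^{-1/2}$ uniformly on $[0.9,1.1]$. Fix $w>0$ so small that

$$\|\theta\|_{L^1(\mathbb R)}\le0.01,\qquad \Lambda([0.9,1.1])\subset[0.94,1.06]. \tag{4.1}$$

**The signal.** Let $n_\ell=n_0(\ell+1)^8$, where the integer $n_0$ will be large. Let $W_\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ be independent matrices with independent $N(0,1/n_\ell)$ entries. Put $u_0=(1,\dots,1)^T$ and

$$\xi_{\ell}=W_{\ell-1}u_{\ell-1},\qquad u_\ell=\begin{cases}\xi_\ell,&\ell\text{ plain},\\ \theta(\xi_\ell),&\ell\text{ a gate},\end{cases}\qquad\ell\ge1,$$

where $\theta$ acts componentwise. Let $\mathcal E$ be the event that the following hold for all $\ell$:

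- the entries of $W_\ell$ have modulus at most $1$;
- $0.9\le\|u_\ell\|_*\le1.1$;
- if $\ell$ is a gate, all components of $\xi_\ell$ have distance at least $n_\ell^{-2}$ from $\{0,w,-w\}$.

**Lemma 4.5.** *For large $n_0$, the event $\mathcal E$ has positive probability.*

*Proof.* Condition on $W_0,\dots,W_{\ell-1}$, and suppose that $s=\|u_\ell\|_*\in[0.9,1.1]$. The components of $\xi_{\ell+1}$ are then independent $N(0,s^2)$ variables. By Chebyshev's inequality, $\|u_{\ell+1}\|_*$ is within $0.02(\ell+1)^{-2}$ of $s$ at a plain layer, and of $\Lambda(s)$ at a gate, except with probability $C(\ell+1)^4/n_{\ell+1}$. These deviations sum to less than $0.04$. By (4.1), the norms stay in $[0.9,1.1]$ as long as no exception occurs.

The third condition fails at $\ell+1$ with conditional probability at most $C/n_{\ell+1}$. The first fails at $\ell$ with probability at most $2n_\ell n_{\ell+1}e^{-n_\ell/2}$. The sum of all these bounds tends to zero as $n_0\to\infty$. □

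**The scales.** Layer $\ell$ has measure $m_\ell$ and amplitude $t_\ell$. In case (A), let $A_0=n_0^{-3}$ and

$$m_\ell=\begin{cases}1/n_\ell,&\ell\text{ plain},\\ (A_\ell/n_\ell^2)^{1/(1/\gamma+1/p)},&\ell\text{ a gate},\end{cases}\qquad t_\ell=A_\ell m_\ell^{-1/p},\qquad A_{\ell+1}=n_{\ell+1}^{-3}m_\ell^\nu A_\ell. \tag{4.2}$$

At a gate this gives

$$t_\ell=n_\ell^2m_\ell^{1/\gamma},\qquad m_\ell^\nu=(A_\ell/n_\ell^2)^\beta. \tag{4.3}$$

In case (H), let $m_\ell=1/n_\ell$, $t_\ell=A_\ell$, $A_0=n_0^{-6}$, and $A_{\ell+1}=n_{\ell+1}^{-6}A_\ell^{\sigma_\ell}$. Here $\sigma_\ell=\sigma$ at gates and $\sigma_\ell=1$ otherwise.

In both cases $m_\ell\le1$ and $A_{\ell+1}\le n_{\ell+1}^{-3}A_\ell$. Moreover, $t_\ell\le n_\ell^{-2}$ except possibly at the gates of case (A). We take $n_0$ so large that $\sum_\ell m_\ell\le\mu(\Omega)$ and that, in case (A), each gate has at most half the measure of the preceding gate.

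Both recursions imply

$$\log(1/A_{\ell+1})\le\sigma_\ell\log(1/A_\ell)+C\log n_{\ell+1}.$$

Since $\ell_j=O(\sigma^j)$, the numbers $L_j=\log(1/A_{\ell_j})$ satisfy $L_{j+1}\le\sigma L_j+Cj\lceil\sigma^j/j^3\rceil$. Dividing by $\sigma^{j+1}$ and summing gives $L_j=O(\sigma^j)$. As $t_\ell\ge A_\ell$, we obtain

$$\frac{t_\ell}{2n_\ell^2}\ge\exp(-C\sigma^j)\qquad\text{for }\ell\le\ell_j. \tag{4.4}$$

**The operator.** Choose disjoint sets $\Omega_\ell\subset\Omega$ of measure $m_\ell$, and divide $\Omega_\ell$ into $n_\ell$ cells of equal measure. Let $P_\ell y$ be the vector of cell averages of $y$. Let $E_\ell a$ be the function equal to $a_i$ on cell $i$ and to zero outside $\Omega_\ell$. We define

$$G(y)=-g-\sum_{\ell\ge0}t_{\ell+1}E_{\ell+1}W_\ell R_\ell(y). \tag{4.5}$$

Here $g=1+t_0$ on $\Omega_0$, and $g=1$ wherever nothing else is specified. The maps $R_\ell$ are as follows.

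- At a plain layer, $R_\ell(y)=P_\ell(y-1)/t_\ell$.
- At a gate in case (H), $R_\ell(y)=\theta(P_\ell(y-1)/t_\ell)$.
- At a gate in case (A), divide each cell into three parts of equal measure, and give $g$ the values $t_\ell w,\,0,\,-t_\ell w$ on them. With $P_\ell^1,P_\ell^2,P_\ell^3$ the averages over these parts, put
$$R_\ell(y)=\frac{H}{wt_\ell}(P^1_\ell-2P^2_\ell+P^3_\ell)y.$$

In every case, component $i$ of $R_\ell(y)$ depends only on the restriction of $y$ to cell $i$. The random operator of Theorem 4.2 is (4.5), conditioned on $\mathcal E$.

### 4.2. Proof of Theorem 4.2

*Proof of (i).* Assume $\mathcal E$. Then $W_\ell$ has norm at most $n_\ell$ with respect to the maximum norms. The constants in the next two paragraphs do not depend on $n_0$.

In case (A), each $R_\ell$ is affine and vanishes at $y=1$. By Hölder's inequality, the linear part of the $\ell$th term of (4.5) has $L^r\to L^p$ norm at most

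$$Cn_\ell^2\,\frac{t_{\ell+1}m_{\ell+1}^{1/p}}{t_\ell m_\ell^{1/r}}=Cn_\ell^2\,\frac{A_{\ell+1}}{A_\ell m_\ell^\nu}\le\frac C{n_\ell}.$$

In case (H), we have $\|P_\ell v\|_\infty\le n_\ell^2\|v\|_{L^1}$. As a map from $L^1$ to $L^\infty$, the $\ell$th term has a derivative of norm at most $Cn_\ell^3t_{\ell+1}/t_\ell\le C/n_\ell$. This derivative is constant at plain layers. At gates its $\alpha$-Hölder constant is at most $Cn_\ell^5t_{\ell+1}/t_\ell^{1+\alpha}\le C/n_\ell$. The series also converges at $y=1$.

Thus parts (a) and (b) of Assumption 2.1 hold. For large $n_0$, the Lipschitz constant on $L^r$ is at most $1/2$, which gives (d) and uniqueness. Put

$$\bar x=g+\sum_{\ell\ge1}t_\ell E_\ell\xi_\ell,\qquad \bar y=\bar x_+,\qquad y^{(i)}=\Big(g+\sum_{1\le\ell\le i}t_\ell E_\ell\xi_\ell\Big)_+ .$$

We have $\|\xi_\ell\|_\infty\le1.1n_\ell$. Also $t_\ell n_\ell\to0$; at the gates of case (A) this follows from (4.3) and the geometric decay of $A_\ell$. Hence $\bar y$ is bounded and $y^{(i)}\to\bar y$ uniformly.

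Outside the gates of case (A) we have $\bar x\ge1/2$. At those gates we use the identity

$$(\xi+w)_+-2\xi_++(\xi-w)_+=(w-|\xi|)_+ .$$

It follows that $R_\ell(\bar y)=u_\ell$ for all $\ell$. Therefore $-G(\bar y)=\bar x$, so $\bar y$ solves (1.1) and $\bar y+Z(\bar y)=|\bar x|$.

At a gate of case (A), $|\bar x|\ge t_\ell n_\ell^{-2}=m_\ell^{1/\gamma}$. So for $\varepsilon\le1/2$, the set $\{|\bar x|<\varepsilon\}$ meets only gates with $m_\ell<\varepsilon^\gamma$, and their total measure is at most $2\varepsilon^\gamma$. In case (H) the set is empty. □

For (ii) we run the method on the *unconditioned* operator (4.5). Almost surely, all but finitely many $W_\ell$ have entries of modulus at most one. The estimates above then show that $G$ is well defined and that $G'(y)$ is a norm limit of finite rank operators on $L^r$. For a solution of (3.2), the vectors $a_\ell=R_\ell'(y)s$ satisfy

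$$a_0=R_0'(y)b,\qquad a_{\ell+1}=R_{\ell+1}'(y)b+D_{\ell+1}W_\ell a_\ell, \tag{4.6}$$

where $D_\ell a=t_\ell R_\ell'(y)(d\cdot E_\ell a)$ defines a matrix depending only on $y$ and $d$. This recursion shows that $I+d\cdot G'(y)$ is injective. By compactness it is invertible.

**Numbering the calls.** Fix a method with $\tau<\sigma$ and a starting point $y^{(i)}$. Choose $J$ so large that $\ell_J\ge\max\{i,2\}$ and

$$\ell_{J+k+1}-\ell_{J+k}\ge C_0\tau^k+2\qquad\text{for all }k\ge0. \tag{4.7}$$

Number the calls $\ell_J+1,\ell_J+2,\dots$. By inserting evaluations whose answers are ignored, we arrange that:

- the $k$th Newton system is call $\ell_{J+k}$, for $k\ge1$;
- call $\ell_{J+k+1}-1$ is the evaluation of $G(y_k)$, for $k\ge0$.

Then call $\ell$ is a Newton system exactly when layer $\ell$ is a gate.

Each call uses $W_\ell$ through a single product $W_\ell a$ or $W_\ell^Ta$. By (4.5) and (4.6), the vector $a$ is determined by the data of the call and by matrices other than $W_\ell$. For $\ell\ge\ell_J$, let $V_\ell$ be the span of the vectors $a$ that occur in products $W_\ell a$ in the calls numbered at most $\ell$. Put

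$$\delta_\ell=\operatorname{dist}(u_\ell,V_\ell).$$

**Lemma 4.6.** *For $\ell\ge\ell_J$, the following events have probability at most $C\ell^{-2}$, with $C$ independent of $J$:*

(a) *if $\ell+1$ is plain, the event $\delta_{\ell+1}<(1-(\ell+1)^{-2})\,\delta_\ell$;*

(b) *if $\ell+1$ is a gate, the event that $1/2\le\delta_\ell\le2$ and $\|\Pi_{V_{\ell+1}}u_{\ell+1}\|_*>0.1$.*

*Proof.* Condition on the seed, on all matrices other than $W_\ell$, and on the products with $W_\ell$ and $W_\ell^T$ in the calls up to $\ell$. This fixes the starting point, $u_\ell$, $\delta_\ell$, the answers to those calls, and the data of call $\ell+1$. Let $U$ be the span of the vectors to which $W_\ell^T$ has been applied, and write $n=n_{\ell+1}$. By Lemma A.1, we may represent

$$W_\ell=W^\circ+\Pi_U^\perp\widetilde W\Pi_{V_\ell}^\perp,$$

where $W^\circ$ is fixed and $\widetilde W$ has independent $N(0,1/n_\ell)$ entries. Thus

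$$\xi_{\ell+1}=c+\zeta-\Pi_U\zeta,\qquad \zeta=\widetilde W\Pi_{V_\ell}^\perp u_\ell,$$

where $c$ is fixed and the $\zeta_j$ are independent $N(0,\delta_\ell^2)$ variables.

(a) Call $\ell+1$ is an evaluation, so $V_{\ell+1}$ is fixed. The space $X=V_{\ell+1}+U+\operatorname{span}\{c\}$ has dimension at most $2\ell+2$, and

$$\delta_{\ell+1}^2\ge\operatorname{dist}(\zeta,X)^2=\delta_\ell^2\,Q/n,$$

where $Q$ is chi-squared with $n-\dim X$ degrees of freedom. Since $\mathbb E(Q/n-1)^2\le3/n$, the event has probability at most $3(\ell+1)^4/n$.

(b) Assume $1/2\le\delta_\ell\le2$. Call $\ell+1$ is a Newton system, and its vector $a_\ell$ is fixed by (4.6). Hence

$$W_\ell a_\ell=c'+\eta-\Pi_U\eta,\qquad \eta=\widetilde W\Pi_{V_\ell}^\perp a_\ell,$$

with $c'$ fixed. The pairs $(\zeta_j,\eta_j)$ are independent, identically distributed, and centered Gaussian. By (4.6), with $D=D_{\ell+1}$,

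$$V_{\ell+1}\subset X+\operatorname{span}\{D\eta\}. \tag{4.8}$$

Here $X$ is spanned by the earlier arguments of $W_{\ell+1}$, by $DU$, and by $R'_{\ell+1}(y)b+Dc'$. It is fixed and has dimension at most $2\ell+1$.

Put $z_j=\zeta_j/\delta_\ell$ and decompose

$$\theta(c_j+\zeta_j)=\kappa_j+\kappa_j'z_j+e_j,\qquad \kappa_j=\mathbb E\,\theta(c_j+\zeta_j),\quad \kappa'_j=\mathbb E[z_j\theta(c_j+\zeta_j)].$$

Both the standard normal density and its product with $|z|$ are bounded by $0.4$. So (4.1) gives $|\kappa_j|,|\kappa_j'|\le0.01$, whatever $c_j$ is. The $e_j$ are independent and centered, have uniformly bounded fourth moments, and satisfy $\mathbb E[e_jz_j]=0$. As $\eta_j$ is a multiple of $z_j$ plus an independent centered variable, also

$$\mathbb E[e_j\eta_j]=0. \tag{4.9}$$

We now estimate four contributions to the projection of $u_{\ell+1}$ onto the right side of (4.8).

First, $\theta$ is Lipschitz, so $\mathbb E\|u_{\ell+1}-\theta(c+\zeta)\|_*^2\le C\,\mathbb E\|\Pi_U\zeta\|_*^2\le C\ell/n$. This difference has norm at most $0.01$, except with probability $C\ell/n$.

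Second, the vector $(\kappa_j+\kappa_j'z_j)_j$ has norm at most $0.01(1+\|z\|_*)$. This is at most $0.03$, except with probability $C/n$.

Third, $\mathbb E\|\Pi_Xe\|_*^2\le C\ell/n$. So $\|\Pi_Xe\|_*\le0.01$, except with probability $C\ell/n$.

It remains to project $e$ onto $B\eta$, where $B=\Pi_X^\perp D$. There is nothing to estimate if $B=0$ or $\eta$ has variance zero. Otherwise rescale so that $\sum_{j,l}B_{jl}^2=1$ and $\mathbb E\eta_j^2=1$. By independence and (4.9), all mixed terms vanish in

$$\mathbb E(e^TB\eta)^2=\sum_{j,l}B_{jl}^2\,\mathbb E[e_j^2\eta_l^2]\le C.$$

The eigenvalues $\lambda_j$ of $B^TB$ sum to one. For $M>0$, Markov's inequality applied to $\exp(-M^2\|B\eta\|_2^2)$ yields

$$\mathbb P\{\|B\eta\|_2\le1/M\}\le\exp(1)\prod_j(1+2M^2\lambda_j)^{-1/2}\le\frac{\exp(1)}{\sqrt{1+2M^2}}\le\frac2M .$$

Take $M=n^{1/4}/10$. Except with probability $C/M^2+2/M$, the projection has norm

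$$\frac{|e^TB\eta|}{\sqrt n\,\|B\eta\|_2}\le\frac{M^2}{\sqrt n}=0.01 .$$

The four contributions sum to less than $0.1$. The exceptional probabilities sum to $O(\ell/n+n^{-1/4})=O(\ell^{-2})$. □

*Proof of (ii).* Suppose that $\mathcal E$ occurs and that none of the events of Lemma 4.6 does. Since $V_{\ell_J}=\{0\}$, we have $\delta_{\ell_J}\ge0.9$. At any later gate entered with $\delta_\ell\ge1/2$, we get $\delta_{\ell+1}\ge0.9-0.1=0.8$. The factors lost at plain layers have product at least

$$\prod_{\ell\ge2}\big(1-(\ell+1)^{-2}\big)=\tfrac23.$$

By induction, $\delta_\ell\ge1/2$ for all $\ell\ge\ell_J$.

For $k\ge0$, take the plain layer $\ell=\ell_{J+k+1}-1$. Call $\ell$ evaluates $G(y_k)$, so $R_\ell(y_k)\in V_\ell$, while $R_\ell(\bar y)=u_\ell$. Therefore

$$\frac12\le\frac{\|P_\ell(y_k-\bar y)\|_*}{t_\ell}\le\frac{n_\ell^2}{t_\ell}\,\|y_k-\bar y\|_{L^1}.$$

By (4.4), $\|y_k-\bar y\|_{L^1}\ge\exp(-C\sigma^{J+1}\sigma^k)$ for all $k$.

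Consider the event that $\mathcal E$ occurs but (1.4) fails for every finite constant. It does not depend on $J$, because the inserted calls do not affect the run. We have shown that its probability is at most $C\sum_{\ell\ge\ell_J}\ell^{-2}$. Letting $J\to\infty$, we see that it is a null event. Taking the union over $i$ and conditioning on $\mathcal E$ completes the proof. □

## 5. Linear-quadratic control problems

The derivative of (4.5) is not symmetric. We now show that the structure of a control problem does not help deterministic methods. Consider

$$\min_{y\in L^2,\ y\ge0}\ \tfrac12\|Sy-u_d\|_{\ell^2}^2+\tfrac12\|y-y_d\|_{L^2}^2 . \tag{5.1}$$

Its optimality condition is (1.1) with $G(y)=S^*(Sy-u_d)-y_d$. As before, methods access only this reduced operator.

**Theorem 5.1.** *Let $2<p\le\infty$, $1/r+1/p=1$, and $\sigma=1+\beta$. For every deterministic Newton-like method with $\tau<\sigma$, there is a problem (5.1) with $S\in\mathcal L(L^r,\ell^2)$ and $y_d\in L^\infty$ that satisfies Assumption 2.1, together with points $y^{(i)}\to\bar y$ in $L^\infty$, such that each run started at a point $y^{(i)}$ satisfies (1.4) with a constant depending on $i$.*

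*Proof.* We use the layers and scales of case (A), with $n_0$ large.

*The problem.* Let $h_\ell$ take the values $\pm1$ on $\Omega_\ell$ and vanish elsewhere, with $h_0=\mathbf 1_{\Omega_0}$. At plain layers put $f_\ell=h_\ell$. At gates put $f_\ell=(2+h_\ell)\chi_\ell$, where $\chi_\ell$ is another such sign function and

$$\textstyle\int h_\ell=\int\chi_\ell=\int h_\ell\chi_\ell=0. \tag{5.2}$$

These functions will be chosen below. Let $y^\circ$ be the indicator of the complement of the gates, and put

$$\epsilon_\ell=A_{\ell+1}/A_\ell,\qquad v_\ell=\epsilon_\ell t_\ell h_\ell-t_{\ell+1}f_{\ell+1},\qquad y_d=y^\circ+t_0f_0,$$

$$\bar x=y_d-\sum_{\ell\ge0}v_\ell=y^\circ+\sum_{\ell\ge0}t_\ell(f_\ell-\epsilon_\ell h_\ell),\qquad \bar y=\bar x_+ .$$

Define $y^{(i)}$ like $\bar y$, with the last sum restricted to $\ell\le i$. Then $y^{(i)}\to\bar y$ uniformly.

Outside the gates, $\bar x\ge1/2$. At a gate, $\bar x$ has the sign $\chi_\ell$, and $|\bar x|\ge t_\ell/2\ge m_\ell^{1/\gamma}$. Using (5.2), we compute

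$$\big(\langle h_\ell,\bar y-y^\circ\rangle,\ \langle f_\ell,\bar y-y^\circ\rangle\big)=t_\ell m_\ell\cdot\begin{cases}(1-\epsilon_\ell,\ 1-\epsilon_\ell),&\ell\text{ plain},\\ \frac12(1-\epsilon_\ell,\ 5-\epsilon_\ell),&\ell\text{ a gate}.\end{cases} \tag{5.3}$$

In particular, the numbers $\lambda_\ell=\langle v_\ell,\bar y-y^\circ\rangle$ do not depend on the choice of the sign functions. Since $\nu=1-2/p$, (4.2) gives

$$\epsilon_\ell t_\ell^2m_\ell=n_{\ell+1}^3A_{\ell+1}^2,\qquad t_{\ell+1}^2m_{\ell+1}\le A_{\ell+1}^2,\qquad \|v_\ell\|_{L^p}\le4A_{\ell+1}.$$

Hence $\lambda_\ell\ge n_{\ell+1}^3A_{\ell+1}^2/4$. Define

$$Sy=\big(\lambda_\ell^{-1/2}\langle v_\ell,y\rangle\big)_{\ell\ge0},\qquad u_d=Sy^\circ .$$

Then $\|S\|^2\le64\sum_\ell n_{\ell+1}^{-3}$, so for large $n_0$ the operator $S^*S$ has norm at most $1/2$ on $L^r$. The same holds if components of $S$ are omitted. By the definition of $\lambda_\ell$, we have $-G(\bar y)=y_d-\sum_\ell v_\ell=\bar x$. Thus $\bar y$ is the solution, and Assumption 2.1 follows as in the proof of Theorem 4.2(i).

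*The choice of signs.* Number the calls of the run from $y^{(i)}$ as in Section 4.2, with an index $J(i)\ge i$. Only finitely many runs then have a call with a given number. Each call applies $S$ to one function, namely $y-y^\circ$, $v$, or $s$. We call this function its *argument*.

Suppose that the layers below $\ell$ have been chosen and that all calls with smaller numbers have been answered. This determines the data of the calls numbered $\ell$. By Lemma A.2, we can make $h_\ell$ and $f_\ell$ orthogonal to the arguments of all earlier calls and impose the following further conditions.

- At a plain layer, the present calls are evaluations, so their arguments are known. We make $h_\ell$ orthogonal to them too.
- At a gate, we first choose $h_\ell$, with $\langle h_\ell,b\rangle=0$ for each present Newton system. Then we choose $\chi_\ell$, with $\langle h_\ell,df_\ell\rangle=0$ for each of them. We also impose (5.2). Once $h_\ell$ is fixed, all conditions on $\chi_\ell$ are linear.

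Now $v_0,\dots,v_{\ell-1}$ are fixed. We answer the present calls using only these components of $S$. For a Newton system, the restriction of $s-b$ to $\Omega_\ell$ is then a multiple of $df_\ell$. Hence every present argument is orthogonal to $h_\ell$. By the later choices, it is also orthogonal to $h_j$ and $f_j$ for all $j>\ell$. So it is orthogonal to all $v_j$ with $j\ge\ell$, and the answers are exact for the full operator $S$.

Finally, let $\ell=\ell_{J(i)+k+1}-1$ be the call that evaluates $G(y_k)$. Then $\langle h_\ell,y_k-y^\circ\rangle=0$, and (5.3) gives

$$\|y_k-\bar y\|_{L^1}\ge t_\ell m_\ell/2=t_\ell/(2n_\ell).$$

The assertion follows from (4.4). □

## 6. Conclusions and future work

Under Assumption 2.1, the optimal order per Newton system is $1+\min\{\alpha,\beta\}$, and it is $1+\beta$ for affine problems. Within Definition 4.1, and with $\tau$ below these values, neither another reformulation nor memory, randomization, or repeated smoothing improves on the semismooth Newton method.

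Our theorems do not cover nonlocal weights in the Newton systems, or randomized methods restricted to symmetric problems. They also do not exclude faster methods for a particular differential equation whose structure is known to the method. It would be interesting to determine the optimal order when several right-hand sides may share one factorization.

## Appendix

The first lemma is the standard conditioning property of Gaussian matrices; see [3].

**Lemma A.1.** *Let $W$ have independent centered Gaussian entries of equal variance, and let it be independent of a $\sigma$-algebra $\mathcal G$. Suppose that a fixed finite number of products $Wa$ or $W^Ta'$ is observed in succession. Each vector, and the type of each product, is determined by $\mathcal G$ and the earlier products. Let $V$ and $U$ be the spans of the vectors $a$ and $a'$, respectively. Given $\mathcal G$ and all the products, $W$ is distributed as $W^\circ+\Pi_U^\perp\widetilde W\Pi_V^\perp$, where $W^\circ$ is determined by these data and $\widetilde W$ is an independent copy of $W$.*

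*Proof.* We use induction on the number of products. Given the past, the next vector is fixed. Its product reveals exactly the orthogonal projection, in the Frobenius inner product, of the remaining Gaussian part onto a fixed subspace. The complementary projection is independent of it, and has the stated form with the enlarged $V$ or $U$. □

**Lemma A.2.** *For finitely many integrable functions $q_j$ on a Lebesgue measurable set $Q$, there is a measurable $h:Q\to\{-1,1\}$ with $\int_Qhq_j=0$ for all $j$.*

*Proof.* By Lyapunov's theorem [8], a finite nonatomic measure with values in $\mathbb R^m$ has convex range. Hence there is $Q'\subset Q$ with $\int_{Q'}q_j=\frac12\int_Qq_j$ for all $j$. Take $h=2\cdot\mathbf 1_{Q'}-1$. □
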